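# The Structured Logistic Loss Is Consistent for the Aligned Bigram Loss on No Proper Subspace of Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao, Mohri, and Zhong [2023] proved $\mathcal H$-consistency bounds for structured comp-sum and constrained losses, assuming that the scores of all labels can be chosen independently. We show that, for linear scores with argmax prediction, none of these degrees of freedom can be removed for any of their five losses with square-root bounds. The target is the aligned bigram loss on sequences of length $l$ over $r$ letters, which has rank at most $lr^2$. A linear model that can predict every label admits an $\mathcal H$-consistency bound, at any rate, only if it has $r^l-1$ features. This number is tight.

The bound follows from an exact characterization. It covers a class of targets that decompose over a connected factor graph, and softmax comp-sum or weighted constrained losses with a convex, locally analytic and positively curved auxiliary function. Such a surrogate is consistent near the uniform distribution if and only if the scores contain all products of $D$ factor functions, where $D\le\infty$ is the degree of its link. For full Markovian features, long sequences and large alphabets, we also show that the structured logistic loss has an excess error close to one at order two. At every higher fixed order, its error is at least about one third even on a deterministic label.

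## 1 Introduction

A sequence labeling task has exponentially many outputs. Learning is feasible because the target loss and the scoring function both decompose into local terms. A consistency guarantee for a surrogate loss is therefore most useful when it applies to such restricted scoring functions.

Mao, Mohri, and Zhong [2023] introduced two families of surrogates, the structured comp-sum losses and the structured constrained losses. They proved $\mathcal H$-consistency bounds for eight of them, for every target loss, when the hypothesis set $\mathcal H$ is symmetric and complete. Together, these assumptions say that every vector of scores is available at each input. Their efficient algorithms use Markovian features, which span a much smaller space. Do the guarantees extend to those features? If not, would some other small set of features suffice? Which property of the surrogate decides the answer?

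This paper settles these questions for their five losses with square-root bounds and a broad class of local targets. No proper subspace of scores suffices, however it is chosen.

**Previous work.** Osokin et al. [2017] showed that the quadratic surrogate is consistent on any score subspace containing the columns of the loss matrix. For the aligned bigram loss, it thus needs at most $lr^2$ features. The standard lower bounds on dimension come from the convex calibration dimension [Ramaswamy and Agarwal, 2016], including a recent exponential bound for the Jaccard loss [Zhang, 2026b]. They apply to all convex surrogates and so never exceed the rank of the target. Our bound applies to specific families and is exponentially larger than the rank. To our knowledge, no bound above the rank was known for these families. Appendix A discusses further work and the origin of our tools.

**Structure of the paper.** After the definitions (Section 2), we characterize the score spaces on which a surrogate is locally consistent and derive the lower bound (Section 3). We then show that the threshold is attained with an $\mathcal H$-consistency bound for every finite degree (Section 4). Finally, we measure the failure for Markovian features (Section 5).

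## 2 Preliminaries

**Learning scenario.** The output space is $\mathcal Y=\Delta^l$, with $r=|\Delta|\ge2$, $l\ge2$ and $n=r^l$. We equip $\mathbb R^{\mathcal Y}$ with the standard inner product and the pointwise product. Let $V=\mathbf 1^\perp$ be the space of centered vectors and $\Pi$ the orthogonal projection onto $V$. For a subspace $A$, we write $A^k$ for the span of all products of $k$ elements of $A$. By polarization, $A^k$ is spanned by the powers $u^k$ with $u\in A$.

**Target loss.** Fix a family $\mathcal E$ of subsets of $[l]$, called factors, each of size at least two. Two positions are *neighbors* if they lie in a common factor. We assume throughout that the resulting graph on $[l]$ is connected. Let $G_e$ be the space of functions of $y$ that depend only on $y_e$, and set
$$G=\sum_{e\in\mathcal E}G_e,\qquad U=G\cap V.$$

**Definition 1** (Connected target loss). *A loss $\ell\colon\mathcal Y\times\mathcal Y\to[0,1]$ is* connected *if its matrix is symmetric, has constant row sums and has column space $G$.*

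Every loss $\ell(y',y)=\sum_e w_e1_{y'_e\ne y_e}$ with positive weights summing to one is connected. Indeed, the matrix $(1_{y'_e=y_e})$ is a positive multiple of the orthogonal projection onto $G_e$. Hence $\ell$ maps $V$ onto $U$, and it maps $\mathbf 1$ to a positive multiple of $\mathbf 1$.

Our main example is the *aligned bigram loss*
$$\ell_{\rm bi}(y',y)=\frac1{l-1}\sum_{t=1}^{l-1}1_{(y'_t,y'_{t+1})\ne(y_t,y_{t+1})}.$$
Its rank is at most $lr^2$. It is a rational loss in the sense of Mao et al. [2023], since a three-state transducer counts the matching bigrams.

The spaces $G^k$ increase with $k$ and eventually equal $G^\infty:=\mathbb R^{\mathcal Y}$. Specifically, $G^k$ is spanned by the functions that depend only on a union of $k$ factors. Expanding in a product basis gives
$$d_k:=\dim\Pi G^k=\sum_T(r-1)^{|T|},$$
where $T$ ranges over the non-empty sets of positions that can be covered by at most $k$ factors. For $\ell_{\rm bi}$, we have $d_k=r^l-1$ as soon as $k\ge l/2$.

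**Scoring function.** A hypothesis $h\in\mathcal H$ predicts $\mathsf h(x)=\operatorname{argmax}_y h(x,y)$, with a fixed rule for ties. Let $\mathsf H(x)$ be the set of labels that $\mathcal H$ can predict at $x$.

The *score space* at $x$ is the span $F\subseteq V$ of the vectors $\Pi h(x,\cdot)$, $h\in\mathcal H$. We call $\mathcal H$ *locally linear at $x$* if these vectors cover a neighborhood of the origin in $F$. This holds for linear models $\mathbf w\cdot\Psi(x,y)$ with $\mathbf w\in\mathbb R^d$, with or without a norm bound, and then $\dim F\le d$. It also holds for networks whose unconstrained affine last layer outputs the potentials of a fixed factor graph. When $x$ is fixed, we identify $h$ with its centered score vector.

**Surrogate loss.** Let $\mathcal S_h(y)=e^{h_y}/\sum_{y'}e^{h_{y'}}$. We study the losses
$$\mathsf L^{\rm comp}(h,x,y)=\sum_{y'}\bigl(1-\ell(y',y)\bigr)\,\psi(\mathcal S_h(y')),\qquad 
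\mathsf L^{\rm cstnd}(h,x,y)=\sum_{y'}\ell(y',y)\,\psi(h_{y'}).$$
For $\mathsf L^{\rm cstnd}$, the hypotheses are required to have centered scores. In the notation of Mao et al. [2023], the first family is their (8) with $\Phi_2=\exp$ and $\psi(s)=\Phi_1(1/s)$. The second is their (10) with $\Phi_u(v)=u\,\psi(-v)$.

**Definition 2** (Regular surrogate, link and degree). *A surrogate of either form is* regular *if $\psi$ is non-negative and convex and the following holds.*

- *For $\mathsf L^{\rm comp}$: $\psi$ is analytic near $1/n$ and $\psi'(1/n)<0<\psi''(1/n)$. We set $\rho(t)=\psi'(1/n)/\psi'(e^t/n)-1$.*
- *For $\mathsf L^{\rm cstnd}$: $\psi$ is analytic near $0$ and $\psi'(0),\psi''(0)>0$. We set $\rho(t)=1-\psi'(0)/\psi'(t)$.*

*In both cases $\rho(0)=0<\rho'(0)$. The* link *is the local inverse $\phi(v)=\sum_{k\ge1}c_kv^k$ of $\rho$. The* degree *is $D=\sup\{k: c_k\ne0\}$.*

A regular comp-sum loss need not be convex in the scores.

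Table 1: The five losses with square-root bounds in [Mao et al., 2023]. All are regular and have infinite degree.

| Loss | $\psi$ | Link $\phi(v)$ |
|---|---|---|
| Structured logistic | $-\log s$ | $\log(1+v)$ |
| Structured sum-exponential | $1/s-1$ | $\frac12\log(1+v)$ |
| Structured generalized cross-entropy, $0<\alpha<1$ | $(1-s^\alpha)/\alpha$ | $\frac1{1-\alpha}\log(1+v)$ |
| Structured constrained exponential | $e^t$ | $-\log(1-v)$ |
| Structured constrained squared-hinge | $\max\{0,1+t\}^2$ | $v/(1-v)$ |

**Consistency guarantees.** For a loss $\mathsf L$, let $\mathcal R_{\mathsf L}(h)$ be the expected loss and $\mathcal R^*_{\mathsf L,\mathcal H}$ its infimum over $\mathcal H$. The minimizability gap is
$$\mathcal M_{\mathsf L,\mathcal H}=\mathcal R^*_{\mathsf L,\mathcal H}-\mathbb E_x\Bigl[\inf_{h\in\mathcal H}\mathbb E_{y|x}\mathsf L(h,x,y)\Bigr].$$
From now on, $\mathsf L(h,x,y)=\ell(\mathsf h(x),y)$ denotes the target. An *$\mathcal H$-consistency bound* [Awasthi et al., 2022] for a surrogate $\mathsf L_{\rm sur}$ is an inequality
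$$\mathcal R_{\mathsf L}(h)-\mathcal R^*_{\mathsf L,\mathcal H}+\mathcal M_{\mathsf L,\mathcal H}\le\Gamma\bigl(\mathcal R_{\mathsf L_{\rm sur}}(h)-\mathcal R^*_{\mathsf L_{\rm sur},\mathcal H}+\mathcal M_{\mathsf L_{\rm sur},\mathcal H}\bigr)\tag{1}$$
that holds for all $h\in\mathcal H$ and all distributions, with $\Gamma(0)=0$. Our lower bound applies to the following requirement, which concerns only exact minimizers.

**Definition 3** (Local consistency). *A surrogate is* locally consistent *on $\mathcal H$ at $x$ if, for every conditional distribution $p$ in some neighborhood of the uniform one, every minimizer over $\mathcal H$ of the surrogate conditional error at $x$ predicts a Bayes-optimal label.*

**Conditional error.** Let $\ell$ be connected and let $\mu\in(0,1)$ be its average entry. The vector of target conditional errors is
$$\ell p=\mu\mathbf 1-u,\qquad\text{where } u=-\ell(p-\mathbf 1/n)\in U.$$
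The Bayes-optimal labels are the maximizers of $u$. Since $\ell V=U$, the vector $u$ covers a neighborhood of $0$ in $U$ as $p$ ranges over any neighborhood of the uniform distribution. The conditional errors of the two surrogates are, respectively,
$$\mathcal C(h,u)=\sum_y(1-\mu+u_y)\,\psi(\mathcal S_h(y))\qquad\text{and}\qquad\mathcal C(h,u)=\sum_y(\mu-u_y)\,\psi(h_y).\tag{2}$$
We use (2) to define $\mathcal C$ for all $h,u\in V$.

## 3 Regular comp-sum and constrained losses

In this section, we show that the degree of the link determines which features a regular surrogate needs.

**Theorem 4 (Characterization of the consistent score spaces).** *Let $\ell$ be a connected target loss and $\mathsf L_{\rm sur}$ a regular surrogate of degree $D\le\infty$. Assume that $\mathcal H$ is locally linear at $x$, with score space $F$. Then $\mathsf L_{\rm sur}$ is locally consistent on $\mathcal H$ at $x$ if and only if*
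$$F\supseteq\Pi G^D.$$
*In particular, the least possible dimension of $F$ is $d_D$, which is $r^l-1$ whenever the link is not a polynomial.*

The subspace $F$ is arbitrary. It need not come from a factor graph, have any symmetry or contain the columns of $\ell$ a priori.

**Corollary 5 (Tight lower bound on the number of features).** *Let $\ell$ be a connected target loss, such as $\ell_{\rm bi}$, and let $\mathsf L_{\rm sur}$ be any loss of Table 1. Assume that, at some input $x$, $\mathcal H$ is locally linear and $\mathsf H(x)=\mathcal Y$. If (1) holds for some $\Gamma$ with $\Gamma(0)=0$, then the score space at $x$ is all of $V$. A linear model must therefore have at least $r^l-1$ features.*

The proofs are given in Appendix D. Theorems 6 and 8 of Mao et al. [2023] give (1) for these losses when the centered scores fill $V$ at every input. The number $r^l-1$ is thus exact.

Markovian features of order $q<l$ never span $V$, because they are orthogonal to any product of $l$ centered functions, one for each position. If such features can predict every label, then no bound (1) holds for them with a connected target and a loss of Table 1. Rescaling the target does not help: $\eta\ell+c$ is again connected for $\eta>0$ and $c\ge0$, as long as its values stay in $[0,1]$.

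The surrogate minimizer over all scores is easily seen to have interactions of high order. This alone proves nothing, since a restricted model only has to reproduce its argmax. The Hamming loss, whose factor graph is disconnected, illustrates the difference. With unigram features, the softmax of the structured logistic minimizer is the product distribution with marginals $\frac1lp_i(\cdot)+\frac{l-1}{lr}$, and its mode is Bayes-optimal. Theorem 4 says that connected targets allow no such shortcut.

The proof studies ties. Call two distinct labels $a,b$ *adjacent* if the positions where they differ induce a connected subgraph. Consistency forces the restricted minimizer to give adjacent labels equal scores whenever they have equal target errors. We expand this identity at the first order where the restricted and unrestricted minimizers may differ, and then apply the following result.

**Proposition 6 (Rigidity of tie-preserving projections).** *Let $F\subseteq V$ be a subspace that is not orthogonal to $U$, and let $Q$ be the orthogonal projection of $\mathbb R^{\mathcal Y}$ onto $V\cap F^\perp$. Let $k\ge1$. Assume that, for all adjacent $a,b$ and all $u\in U$,*
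$$u_a=u_b\implies Q(u^k)_a=Q(u^k)_b.\tag{3}$$
*Then $Q(G^k)=0$, that is, $F\supseteq\Pi G^k$.*

The proof is given in Appendix C. Its main observation is that, once $Q$ annihilates $G^{k-1}$, the polynomial $u\mapsto Q(u^k)_y$ is affine along each factor space $G_e$. Condition (3) gives the differences of these polynomials more linear divisors than that property allows.

## 4 Constrained losses of finite degree

The sufficiency part of Theorem 4 is local. We now show that, for each finite degree, some structured constrained loss has a global guarantee at exactly the threshold of that theorem. We take a target with values in $[\frac12,1]$. This can be arranged by replacing $\ell$ with $(1+\ell)/2$, which halves all target regrets.

Let $\psi_D$ be a $C^2$ function with $\psi_D'(t)=(1-t)^{-1/D}$ on $[1-2^D,1-2^{-D}]$ and with constant second derivative on each side of that interval. Choose its additive constant so that $\psi_D\ge1$. The corresponding loss $\mathsf L^{\rm cstnd}$ is regular, with link $1-(1-v)^D$ of degree $D$.

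**Theorem 7 ($\mathcal H$-consistency bound at the threshold).** *Let $\ell$ be a connected target loss with values in $[\frac12,1]$, and let $D<\infty$. Assume that, at every input, the set of score vectors of $\mathcal H$ contains $\Pi G^D$. Then $\mathsf L^{\rm cstnd}$ with $\psi=\psi_D$ satisfies (1) with $\Gamma(t)=2\sqrt{8^Dt}$.*

The proof is given in Appendix E. For $D=1$, the mechanism is that of the quadratic surrogate of Osokin et al. [2017]: the optimal scores are affine in the conditional errors.

The curvature assumption in Definition 2 matters. The structured mean absolute error loss has $\psi(s)=1-s$. On any subspace containing the unigram scores, the softmax can concentrate on any label. The surrogate conditional regret is then $\sum_y\mathcal S_h(y)(\max u-u_y)$, which is at least $1/n$ times the target regret. Thus the bound $\Gamma(t)=nt$ of Mao et al. [2023] for this non-convex loss holds with only $l(r-1)$ features.

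## 5 Structured logistic loss with Markovian features

Theorem 4 uses nearly uniform distributions and does not quantify the excess error. In this section, we show that the error can be large for the features used by the algorithms of Mao et al. [2023]. Let $\mathcal H_q$ be the linear model with one indicator feature for each $q$-gram at each position.

**Theorem 8 (Negative results for Markovian features).** *Let the target be $\ell_{\rm bi}$ and let $l\ge q+3$. Consider distributions supported on one input, and let $h^*$ minimize the expected structured logistic loss over $\mathcal H_q$. Such a minimizer exists, and its scores are unique up to a constant.*

1. *Let $q=2$ and $\epsilon\in(0,\frac14)$, with $(1-\epsilon)^{l+1}<\epsilon$. For all sufficiently large $r$, there is a distribution with*
$$\mathcal R_{\mathsf L}(h^*)-\mathcal R^*_{\mathsf L,\mathcal H_2}\ge1-4\epsilon.$$
2. *Let $q\ge3$. If the label is deterministic, then $\mathcal R^*_{\mathsf L,\mathcal H_q}=0$ and*
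$$\mathcal R_{\mathsf L}(h^*)\ge\frac13-\frac{2q}l-\frac{2\log l}{\log r}.$$

The proof is given in Appendix F. The second part also describes empirical risk minimization on a single labeled example. For long sequences and large alphabets, the trained model then mispredicts a constant fraction of the bigrams of its only training label.

## 6 Conclusion

For connected targets and linear scores, the five square-root guarantees of Mao et al. [2023] extend to no proper score subspace that can predict every label. Among regular surrogates, a smaller space suffices only if the link is a polynomial, and its degree determines the space required.

Our results do not cover the constrained hinge and $\rho$-margin losses, score sets that are not locally linear, or $n$-gram losses based on unaligned counts. For a general proper subspace, we prove that the excess error is positive but do not bound its size. The trade-off between dimension and approximate consistency remains open.

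## References

P. Awasthi, A. Mao, M. Mohri, and Y. Zhong. Multi-class $\mathcal H$-consistency bounds. *NeurIPS*, 2022.

L. J. Billera. The algebra of continuous piecewise polynomials. *Advances in Mathematics*, 76, 1989.

M. Blondel. Structured prediction with projection oracles. *NeurIPS*, 2019.

J. Fei and J. Luo. Common geodesics do not guarantee Fisher consistency of the structured SVM: minimal counterexamples and a tree-metric classification. arXiv:2608.27203, 2026.

M. Goresky, R. Kottwitz, and R. MacPherson. Equivariant cohomology, Koszul duality, and the localization theorem. *Inventiones Mathematicae*, 131, 1998.

S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

A. Mao, M. Mohri, and Y. Zhong. Structured prediction with stronger consistency guarantees. *NeurIPS*, 2023.

M. Mohri and Y. Zhong. Linear-core surrogates: smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.

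A. Nowak-Vila, F. Bach, and A. Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.

E. Nueve, B. Waggoner, D. Kimpara, and J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.

A. Osokin, F. Bach, and S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. *NeurIPS*, 2017.

H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 17, 2016.

G. C. Shephard. Decomposable convex polyhedra. *Mathematika*, 10, 1963.

K. Struminsky, S. Lacoste-Julien, and A. Osokin. Quantifying learning guarantees for convex but inconsistent surrogates. *NeurIPS*, 2018.

M. Zhang. Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. arXiv:2608.08399, 2026a.

M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026b.

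## A Related work

**Consistency with few scores.** We take the study of argmax consistency on a score subspace from Osokin et al. [2017]. Struminsky et al. [2018] extended their analysis of the quadratic surrogate to subspaces that miss part of the column space of the target. Nueve et al. [2024] studied partial consistency in low dimension for the zero-one loss. Zhang [2026a,b] proved dimension lower bounds for the F1 and Jaccard losses.

**Other surrogates and decoders.** Nowak-Vila et al. [2019] analyzed smooth surrogates through link functions. They and Blondel [2019] obtain consistency in low dimension by estimating marginals and then minimizing the estimated target error. Our lower bound does not apply to these decoders. Fei and Luo [2026] study argmax consistency of the structured SVM. Mohri and Zhong [2026] prove linear $\mathcal H$-consistency bounds for structured sum-losses with a linear core. Neither surrogate is regular in our sense.

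**Tools.** Divisibility conditions along the edges of a polytope are the usual description of continuous piecewise polynomials on its normal fan [Billera, 1989, Goresky et al., 1998]. The triangle argument in Step 2 of Appendix C adapts a classical method for proving that a polytope is indecomposable [Shephard, 1963]. Formula (6) is the standard maximum likelihood solution for a decomposable model [Lauritzen, 1996].

## B Minimizers of the conditional error

In this appendix, the target is connected, the surrogate is regular and $F$ is a subspace of $V$. We write $Q$ for the orthogonal projection onto $V\cap F^\perp$. Gradients in $h$ are taken in $V$.

**Lemma 9.** *For all small $u\in V$, the function $\mathcal C(\cdot,u)$ has a unique minimizer $h_F(u)$ on $F$. The map $h_F$ is analytic, and $h_F(u)=0$ if $u\perp F$. Moreover,*
$$h_V(u)=\Pi\,\phi\bigl(\sigma(u)\,u+\tau(u)\mathbf 1\bigr),\tag{4}$$
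*where $\phi$ acts entrywise and $\sigma,\tau$ are analytic scalar functions with $\sigma(0)>0$ and $\tau(u)=O(\|u\|^2)$.*

*Proof.* The function $\mathcal C$ is analytic near $(0,0)$. For $h\in V$, we have $\sum_yh_y=0$, $\sum_y\mathcal S_h(y)=1$ and $\mathcal S_h=(\mathbf 1+h)/n+O(\|h\|^2)$. Expanding $\psi$ gives
$$\mathcal C(h,0)=\mathcal C(0,0)+\tfrac\kappa2\|h\|^2+O(\|h\|^3),$$
with $\kappa=(1-\mu)\psi''(1/n)/n^2$ in the comp-sum case and $\kappa=\mu\psi''(0)$ in the constrained case. Since $\kappa>0$, there is $\epsilon>0$ such that $\mathcal C(\cdot,u)$ is strictly convex on the ball $\|h\|\le\epsilon$ for all small $u$.

Now $\mathcal C(h,0)$ is a convex function of $\mathcal S_h$ in the first case and of $h$ in the second, and it has a strict local minimum at $h=0$. The map $h\mapsto\mathcal S_h$ is a homeomorphism from $V$ onto the open simplex. Hence, for some $\eta>0$, we have $\mathcal C(h,0)\ge\mathcal C(0,0)+\eta$ whenever $\|h\|\ge\epsilon$.

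Since $\psi\ge0$, we have $\mathcal C(h,u)\ge(1-O(\|u\|))\,\mathcal C(h,0)$ uniformly in $h$. Also, $\mathcal C(0,u)=\mathcal C(0,0)$. For small $u$, every point outside the ball is therefore worse than $0$.

The analytic implicit function theorem gives an analytic critical point $h_F(u)$ of the restriction to $F$, with $h_F(0)=0$. By the above, it is the unique minimizer. The gradient $\nabla_h\mathcal C(0,u)$ is a multiple of $u$, so $h_F(u)=0$ when $u\perp F$.

For $F=V$, the Lagrange conditions in the two cases are
$$(1-\mu+u_y)\,\psi'(\mathcal S_h(y))=\lambda(u)\qquad\text{and}\qquad(\mu-u_y)\,\psi'(h_y)=\lambda(u),$$
where $\lambda$ is analytic and $\lambda(0)\ne0$. They can be rewritten as
$$\rho\bigl(\log(n\mathcal S_h(y))\bigr)=\frac{\psi'(1/n)(1-\mu+u_y)}{\lambda(u)}-1\qquad\text{and}\qquad\rho(h_y)=1-\frac{\psi'(0)(\mu-u_y)}{\lambda(u)}.$$
Each right-hand side has the form $\sigma(u)u_y+\tau(u)$, with $\tau(0)=0$ and with $\sigma(0)$ equal to $1/(1-\mu)$ or $1/\mu$. This proves (4).

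By uniqueness of the minimizer, $\lambda$ and $\tau$ are invariant under permutations of the entries of $u$. The gradient of $\tau$ at $0$ is thus a permutation-invariant vector of $V$, so it is zero. ∎

**Lemma 10.** *Fix $u\in V$. As $t\to0$,*
$$h_V(tu)-h_F(tu)=Qh_V(tu)+O\bigl(|t|\,\|Qh_V(tu)\|\bigr).$$

*Proof.* Let $\xi=h_V(tu)-h_F(tu)$. Both minimizers are $O(|t|)$, and the Hessian at $(0,0)$ is $\kappa I$. Thus
$$\nabla_h\mathcal C(h_V(tu),tu)-\nabla_h\mathcal C(h_F(tu),tu)=\kappa\xi+O(|t|\,\|\xi\|).$$
The first gradient is zero and the second is orthogonal to $F$. Projecting onto $F$ gives $\xi-Q\xi=O(|t|\,\|\xi\|)$. In particular, $\|\xi\|\le2\|Q\xi\|$ for small $t$. Since $Q\xi=Qh_V(tu)$, the claim follows. ∎

For labels $a\ne b$, let $\delta_{ab}$ denote the linear form $u\mapsto u_a-u_b$ on $G$. It is non-zero on $U$, because $G$ contains every function of a single position.

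**Lemma 11.** *Assume that $h_F(u)$ predicts a maximizer of $u$ for all small $u\in U$. If $a,b$ are adjacent, then $h_F(u)_a=h_F(u)_b$ for all small $u\in U$ with $u_a=u_b$.*

*Proof.* Let $\mathcal B$ be an open ball around $0$ in $U$ on which the assumption and Lemma 9 hold. Define $u^*\in G$ by
$$u^*_y=\sum_e1_{y_e\in\{a_e,b_e\}}.$$
A maximizer of $u^*$ agrees with $a$ or with $b$ on each factor. It therefore agrees with both wherever they coincide. At two neighboring positions where they differ, it agrees with the same one of them. By adjacency, the maximizers are exactly $a$ and $b$.

Choose $\epsilon>0$ with $\epsilon\Pi u^*\in\mathcal B$. For $u$ in a neighborhood $\mathcal O\subseteq\mathcal B$ of this point, all maximizers of $u$ lie in $\{a,b\}$. If $\delta_{ab}(u)>0$, the prediction must be $a$, so $h_F(u)_a\ge h_F(u)_b$. If $\delta_{ab}(u)<0$, the reverse inequality holds.

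By continuity, $h_F(u)_a=h_F(u)_b$ on $\mathcal O\cap\ker\delta_{ab}$. This is a non-empty relatively open subset of the ball $\mathcal B\cap\ker\delta_{ab}$. By analyticity, the identity holds on that whole ball. ∎

## C Proof of Proposition 6

**Step 1: Lower powers also preserve ties.** We show that, for adjacent $a,b$,
$$u\in G,\ u_a=u_b,\ 1\le j\le k\implies Q(u^j)_a=Q(u^j)_b.\tag{5}$$
Let $A=U\cap\ker\delta_{ab}$. The functional $f\mapsto(Qf)_a-(Qf)_b$ vanishes on $\mathbf 1$ and, by (3) and polarization, on $A^k$. It suffices to prove that $A\subseteq A^2$. Indeed, this gives $A^j\subseteq A^k$ for $1\le j\le k$, and (5) follows by writing $u$ as a constant plus an element of $A$ and expanding.

Let $A_e=A\cap G_e$. Partition $\mathcal Y$ according to the value of $y_e$, and merge the classes of $a$ and $b$. At least $r^{|e|}-1\ge3$ classes remain, and $A_e$ consists of the centered functions that are constant on each class. Let $f_i$ be the indicator of class $i$ divided by its size. For distinct classes $i,i',i''$,
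$$f_i^2=(f_i-f_{i'})(f_i-f_{i''})\in A_e^2.$$
So $A_e^2$ contains every class indicator, and $A_e\subseteq A_e^2\subseteq A^2$.

It remains to show that $A':=\sum_eA_e$ equals $A$. Let $T$ be the set of positions where $a$ and $b$ differ. For $i\in T$, set $\chi_i=1_{y_i=a_i}-1/r$, so that $\delta_{ab}(\chi_i)=1$. If $i,i'\in T$ are neighbors, then $\chi_i-\chi_{i'}\in A'$. Since $T$ is connected, all the $\chi_i$ are congruent modulo $A'$.

Now take a centered $v\in G_e$. If $e\cap T=\emptyset$, then $v\in A_e$. Otherwise, $v-\delta_{ab}(v)\chi_i\in A_e$ for any $i\in e\cap T$. These vectors $v$ span $U$, so $A'$ has codimension at most one in $U$. Since $A'\subseteq A\subsetneq U$, we obtain $A'=A$. This proves (5).

**Boxes and cuts.** A *box* is a set $B=\prod_iB_i\subseteq\mathcal Y$ with $|B_i|=2$ for all $i$. Any two labels lie in a common box. For $a\in B$ and $T\subseteq[l]$, let $a^T$ be the label of $B$ that differs from $a$ exactly on $T$, and let $\bar a=a^{[l]}$.

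Fix a spanning tree of the graph of positions. A *cut* is either of the two components obtained by deleting an edge of this tree. If $T$ is a cut, then $T$, $T^c$ and $[l]$ are connected, so $a$, $a^T$ and $\bar a$ are pairwise adjacent.

Cuts generate all subsets of $[l]$ under symmetric difference. Indeed, $[l]=T\triangle T^c$, and $[l]\setminus\{i\}$ is the disjoint union of the branches of the tree at $i$, which are cuts. Any two labels of a box are therefore joined by a sequence of moves $a\mapsto a^T$ along cuts.

**Step 2: $Q(G)=0$.** Let $P_y(u)=(Qu)_y$, a linear form on $G$. By (5), for adjacent $a,b$ there is a scalar $\gamma_{ab}=\gamma_{ba}$ with
$$P_a-P_b=\gamma_{ab}\,\delta_{ab}.$$

Suppose that $a,b,c$ are pairwise adjacent. Their one-hot encodings are three distinct vertices of a cube and so are not collinear. Hence $\delta_{ab}$ and $\delta_{bc}$ are linearly independent. The identity
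$$\gamma_{ac}(\delta_{ab}+\delta_{bc})=P_a-P_c=\gamma_{ab}\delta_{ab}+\gamma_{bc}\delta_{bc}$$
then gives $\gamma_{ab}=\gamma_{bc}=\gamma_{ac}$.

Let $B$ be a box, $a\in B$, $T$ a cut and $b=a^T$. The triangles $\{a,b,\bar a\}$ and $\{b,a,\bar b\}$ give $\gamma_{a\bar a}=\gamma_{ab}=\gamma_{b\bar b}$. All these coefficients therefore have a common value $\gamma_B$ on the box. Summing along moves gives
$$P_a-P_{a'}=\gamma_B\,\delta_{aa'}\qquad\text{for all distinct }a,a'\in B.$$

Two boxes that differ by one letter at one position share $2^{l-1}\ge2$ labels, so they have the same coefficient. Any two boxes are joined by such replacements. Thus a single $\gamma$ works for all pairs of labels, and $Qu-\gamma u$ is a constant vector for every $u\in G$.

For $u\in U$, this vector is also centered, so $Qu=\gamma u$. Since $Q$ is a projection, $\gamma\in\{0,1\}$. The value $1$ would mean that $U\perp F$, which is excluded. Hence $Q(G)=0$.

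**Step 3: Induction on the degree.** Let $2\le j\le k$ and assume that $Q(G^{j-1})=0$. Now let $P_y(u)=Q(u^j)_y$, a homogeneous polynomial of degree $j$ on $G$. It has two properties.

(i) *For adjacent $a,b$, the form $\delta_{ab}$ divides $P_a-P_b$.* By (5), the difference vanishes on the hyperplane $\ker\delta_{ab}$.

(ii) *For $u\in G$ and $v\in G_e$, the polynomial $t\mapsto P_y(u+tv)$ has degree at most one.* Since $G_e$ is an algebra, $u^{j-i}v^i\in G^{j-i+1}\subseteq G^{j-1}$ for $2\le i\le j$, and $Q$ annihilates these terms.

Fix a box and a label $a$ in it. We first show that $P_a=P_{\bar a}$. By (i), $P_a-P_{\bar a}=\delta_{a\bar a}K$, where $K$ is homogeneous of degree $j-1\ge1$. If $v\in G_e$ and $\delta_{a\bar a}(v)\ne0$, then (ii) forces $K(u+tv)$ to be independent of $t$, for every $u$.

Since $a$ and $\bar a$ differ at every position, $\delta_{a\bar a}$ is non-zero on each $G_e$. Such vectors $v$ therefore span each $G_e$, and hence span $G$. So $K$ is constant, and by homogeneity $K=0$.

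Next, let $T$ be a cut. It comes from a tree edge $\{i,i'\}$ with $i\in T$ and $i'\notin T$, and this edge lies in some factor $e$. The labels $a^T$ and $a^{T^c}$ are opposite in the box, so $P_{a^T}=P_{a^{T^c}}$ by what we just proved. By (i), $P_a-P_{a^T}$ is then divisible by both
$$\delta=\delta_{a,a^T}\qquad\text{and}\qquad\delta'=\delta_{a,a^{T^c}}.$$
The pair $(\delta,\delta')$ takes the value $(1,0)$ on $1_{y_i=a_i}$ and the value $(0,1)$ on $1_{y_{i'}=a_{i'}}$. The two forms are thus not proportional, and $P_a-P_{a^T}=\delta\delta'K'$ for some polynomial $K'$.

Take $v=1_{y_i=a_i}+1_{y_{i'}=a_{i'}}\in G_e$. Then
$$(P_a-P_{a^T})(u+tv)=(\delta(u)+t)\,(\delta'(u)+t)\,K'(u+tv).$$
By (ii), the left-hand side has degree at most one in $t$. Hence $K'(u+tv)=0$ for all $t$ and $u$, and $P_a=P_{a^T}$.

It follows that $P_y$ does not depend on $y$ within a box, and hence does not depend on $y$ at all. So $Q(u^j)$ is both constant and centered, which means that it is zero. By polarization, $Q(G^j)=0$. This completes the induction. ∎

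## D Proofs for regular comp-sum and constrained losses

*Proof of Theorem 4.* By local linearity, $h_F(u)$ is a score vector of $\mathcal H$ for small $u$. By Lemma 9, local consistency therefore means that $h_F(u)$ predicts a maximizer of $u$ for all small $u\in U$.

*Sufficiency.* Suppose that $F\supseteq\Pi G^D$. For small $u\in U$, the argument of $\phi$ in (4) lies in $G$. Hence $h_V(u)\in F$, and $h_F(u)=h_V(u)$. Since $\phi$ is increasing near $0$ and $\sigma(u)>0$, this vector has the same maximizers as $u$.

*Necessity.* Assume local consistency. If $U\perp F$, Lemma 9 gives $h_F(u)=h_F(-u)=0$ for small $u\in U$. One label would then maximize both $u$ and $-u$, which is impossible for $u\ne0$. So $F$ is not orthogonal to $U$.

Suppose, for a contradiction, that $Q(G^D)\ne0$. Then there is a least $k$ such that $c_k\ne0$ and $Q(G^k)\ne0$. Fix $u\in U$ and let
$$v_t=\sigma(tu)\,tu+\tau(tu)\mathbf 1.$$
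We have $v_t\in G$ and $v_t=\sigma(0)tu+O(t^2)$. By the choice of $k$, $c_jQ(v_t^j)=0$ for all $j<k$. Hence (4) gives
$$Qh_V(tu)=c_k\sigma(0)^kt^k\,Q(u^k)+O(|t|^{k+1}).$$
By Lemma 10,
$$h_V(tu)-h_F(tu)=c_k\sigma(0)^kt^k\,Q(u^k)+O(|t|^{k+1}).$$

Now let $a,b$ be adjacent with $u_a=u_b$. The vector $h_V(tu)$ has equal entries at $a$ and $b$ by (4), and so does $h_F(tu)$ by Lemma 11. Dividing by $t^k$ and letting $t\to0$ gives $Q(u^k)_a=Q(u^k)_b$. Thus (3) holds, and Proposition 6 gives $Q(G^k)=0$, a contradiction. ∎

*Proof of Corollary 5.* For a distribution supported on the input $x$, both minimizability gaps vanish. Since $\mathsf H(x)=\mathcal Y$, the best-in-class target error is the Bayes error. By (1) and $\Gamma(0)=0$, every surrogate minimizer predicts a Bayes-optimal label. Theorem 4 with $D=\infty$ gives $F=V$. ∎

## E Proof for constrained losses of finite degree

*Proof of Theorem 7.* Fix an input with conditional distribution $p$. Let $w=\ell p\in G$, whose entries lie in $[\frac12,1]$. Let $M\in[2^{-D},1]$ be the average entry of $w^D$, and set
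$$h^*=\mathbf 1-w^D/M\in\Pi G^D.$$
The entries of $h^*$ lie in $[1-2^D,1-2^{-D}]$, so $w_y\psi_D'(h^*_y)=M^{1/D}$ for every $y$. Thus $h^*$ minimizes $\sum_yw_y\psi_D(h_y)$ over $V$, and it is available in $\mathcal H$.

We have $\psi_D''\ge2^{-D-1}/D$ everywhere. By strong convexity, the surrogate conditional regret of $h$ is at least $\frac{2^{-D-3}}D\|h-h^*\|^2$.

Let $a$ be the prediction of $h$, let $b$ be a Bayes-optimal label, and let $\epsilon=w_a-w_b$ be the target conditional regret. Since $h_a\ge h_b$,
$$\sqrt2\,\|h-h^*\|\ge h^*_b-h^*_a\ge w_a^D-w_b^D\ge D\,2^{1-D}\epsilon.$$
The surrogate conditional regret is therefore at least $D\,2^{-3D-2}\epsilon^2\ge\epsilon^2/(4\cdot8^D)$. Taking expectations over the input and applying Jensen's inequality gives (1). ∎

## F Proofs for Markovian features

### F.1 The minimizer

Let $p_I$ denote the marginal of $p$ on a set of positions $I$. Define
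$$g(y)=\sum_{t=1}^{l-1}p_{\{t,t+1\}}(y_t,y_{t+1}),$$
and let $\pi$ be the distribution proportional to $g$. The structured logistic conditional error is a positive multiple of $-\sum_y\pi(y)\log\mathcal S_h(y)$. This function is strictly convex on $V$. Its gradient in the weights of $\mathcal H_q$ vanishes exactly when $\mathcal S_h$ and $\pi$ have the same marginals on all windows $W_s=[s,s+q-1]$.

For an interval $I$, let $N_I(y)=\mathbb E[g(Y)\mid Y_I=y_I]$, with $Y$ uniform on $\mathcal Y$. Then $\pi_I(y_I)$ is proportional to $N_I(y)$. Each pair $\{t,t+1\}$ disjoint from $I$ contributes $r^{-2}$ to $N_I$. Since $l\ge q+3$, such a pair exists whenever $|I|\le q$, so $N_I>0$.

Let $J_s=[s,s+q-2]$. The Markov chain built from the window marginals of $\pi$ has those same marginals, and its logarithm belongs to $\mathcal H_q$. It is therefore the softmax of the minimizer:
$$\mathcal S_{h^*}(y)\ \propto\ \omega(y):=\frac{\prod_{s=1}^{l-q+1}N_{W_s}(y)}{\prod_{s=2}^{l-q+1}N_{J_s}(y)}.\tag{6}$$

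### F.2 Proof of Theorem 8, part 1

Take $\{0,1,2\}\subseteq\Delta$. With probability $\epsilon$, let the label be $2\cdots2$. Otherwise, let its letters be independent, equal to $1$ with probability $\epsilon$ and to $0$ with probability $1-\epsilon$. This distribution $p$ is a Markov chain. Its unique mode is $2\cdots2$, since $(1-\epsilon)^{l+1}<\epsilon$.

Fix $l$ and $\epsilon$, and let $r\to\infty$. For $1\le t\le l-1$,
$$N_{\{t,t+1\}}(y)=p_{\{t,t+1\}}(y_t,y_{t+1})+\frac{1_{t>1}\,p_t(y_t)+1_{t<l-1}\,p_{t+1}(y_{t+1})}r+O(r^{-2}),$$
and for $2\le t\le l-1$,
$$\frac r2N_{\{t\}}(y)=p_t(y_t)+\frac{l-3}{2r}.$$
Let $\tilde\omega=(2/r)^{l-2}\omega$, the ratio of the products of these two expressions. For $y\in\{0,1,2\}^l$, the Markov property gives $\tilde\omega(y)\to p(y)$.

Call the other letters foreign. A numerator factor involving $i$ foreign letters is $O(r^{-i})$. A denominator factor is $\Omega(1/r)$ at a foreign letter and $\Omega(1)$ otherwise. An interior position occurs in two numerator factors and one denominator factor, while an end position occurs in one numerator factor only. Hence $\tilde\omega(y)=O(1/r)$, uniformly over all $y$ with a foreign letter.

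For large $r$, the prediction is therefore $2\cdots2$, whose expected loss is $1-\epsilon$. The label $0\cdots0$ has expected loss $1-(1-\epsilon)^3\le3\epsilon$. ∎

### F.3 Proof of Theorem 8, part 2

Let $z$ be the deterministic label. Associate to $y$ the binary pattern $\beta_i=1_{y_i=z_i}$. For an interval $I$ with $2\le|I|\le q$, define $\nu(I)$ as follows:

- $\nu(I)=0$ if $\beta_I$ contains two consecutive ones;
- otherwise, $\nu(I)=1$ if $\beta_i=1$ at an endpoint $i\notin\{1,l\}$ of $I$;
- otherwise, $\nu(I)=2$.

The largest of the $l-1$ terms of $N_I(y)$ is $r^{-\nu(I)}$, so $r^{-\nu(I)}\le N_I(y)\le l\,r^{-\nu(I)}$. Set
$$E(\beta)=\sum_{s=2}^{l-q+1}\bigl[\nu(J_s)-\nu(W_s)\bigr]-\nu(W_1).$$
By (6), $l^{-l}r^{E(\beta)}\le\omega(y)\le l^lr^{E(\beta)}$. The pattern $\hat\beta$ of the prediction $\hat y$ therefore satisfies
$$E(\hat\beta)\ge\max_\beta E(\beta)-\frac{2l\log l}{\log r}.\tag{7}$$

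*Upper bound on $E$.* Each bracket is at most one. A value of two would require $\nu(J_s)=2$ and $\nu(W_s)=0$. But then $\beta_{W_s}$ ends in $11$, so $\beta_{J_s}$ ends in $1$ at an interior position, and $\nu(J_s)\le1$.

Moreover, a bracket is zero when $\beta_{J_s}$ ends in $11$. Each positive bracket can thus be charged to the last bigram of $J_s$, which is mispredicted. Hence
$$E(\hat\beta)\le(l-1)\,\ell_{\rm bi}(\hat y,z).\tag{8}$$

*Lower bound on $\max E$.* The last bracket and the term $-\nu(W_1)$ together contribute at least $-4$. The other $l-q-1$ brackets, with $2\le s\le l-q$, involve only interior positions.

For $q=3$, take $\beta=110110\cdots$. The brackets equal $0$, $0$ and $1$ on the windows $110$, $101$ and $011$. Their sum is at least $(l-6)/3$.

For $q\ge4$, take $\beta$ periodic with period $q-2$, with no two consecutive ones and with $\lfloor(q-2)/2\rfloor\ge(q-2)/3$ ones per period. Then $\nu(J_s)=2-\beta_s$ and $\nu(W_s)=2-\beta_s-\beta_{s+1}$, so the bracket equals $\beta_{s+1}$. After discarding an incomplete period, the sum is at least $(l-2q)/3$.

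In both cases, since $q\ge3$,
$$\max_\beta E(\beta)\ge\frac{l-2q}3-4\ge\frac l3-2q.$$
Combining this with (7) and (8) gives
$$l\,\ell_{\rm bi}(\hat y,z)\ge\frac l3-2q-\frac{2l\log l}{\log r}.$$
Finally, $\mathcal H_q$ can predict $z$, so its best-in-class error is zero. ∎
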